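# Validity of Stratified Active Statistical Inference by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohanty and Khanna's Adaptive Stratified Active Statistical Inference (AdaStrat-ASI) rests on a central limit theorem for the minimizer of an empirical risk that may be neither smooth nor convex. The usual proof of such a theorem requires chaining and a separate rate-of-convergence argument. We give a short proof that uses neither. The risk is a signed sum of three convex functions, and the distance of a convex function from a quadratic at one point is controlled by their average distance nearby. One integral, estimated by a variance calculation, then handles all scales at once. The accompanying variance-reduction theorem follows from a second-moment identity.

## 1 Introduction

When labels are expensive, a machine learning model can help decide which ones to buy. Active Statistical Inference (ASI) [14] samples labels according to the model's uncertainty and removes the resulting bias by inverse propensity weighting. AdaStrat-ASI [9] gives each stratum of the data its own labeling budget. Its main theorem [9, Theorem 5.3] states that the estimator is asymptotically normal and yields valid confidence intervals. The efficiency results of [9] are calculations with the limiting covariance.

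Two features make this theorem delicate. The loss need only be differentiable at the true parameter, so its gradient cannot be Taylor expanded. Also, the loss at a predicted label can enter the risk with a negative weight, so a convex loss need not give a convex risk.

The proof in [9] follows the empirical-process argument of van der Vaart [13, Theorem 5.23]. It invokes stochastic equicontinuity, which rests on bracketing and chaining. It also uses a $\sqrt n$ rate, which it attributes to consistency. Consistency alone gives no rate, and in [13] this step takes a further maximal inequality and a peeling argument.

*Can validity be proved with second moments alone?*

We show that it can. Our contributions are as follows.

- **Method.** We prove a quadratic expansion that holds at every consistent random point, whatever its rate (Lemmas 5.4 and 5.5).
- **Validity.** We deduce the main theorem of [9] in every dimension and with no additional smoothness (Theorem 5.3).
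- **Efficiency.** We obtain the variance comparison of [9] from an exact identity (Theorem 5.6).
- **Hypotheses.** The proof in [9] relies on population stratum weights and on labeling probabilities that are not too small. We state both conditions explicitly and show that neither can be dropped (Section 6).

**Technical Overview.** The difficulty is that the risk must be evaluated at a data-dependent point. Midpoint convexity bounds the error of its quadratic approximation there by an integral of that error over a ball. The ball has a random radius, but after normalization the stochastic part is dominated by a single weighted integral over a *fixed* ball. We can therefore take expectations inside the integral, where only the variance of a sample mean is needed.

| Step | Standard proof [13] | This proof |
|---|---|---|
| Expansion at a random point | Lemma 19.31, via bracketing and chaining | Midpoint convexity and Tonelli's theorem |
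| Preliminary $\sqrt n$ rate | Corollary 5.53, via a maximal inequality and peeling | Not needed |
| Conclusion | Complete the square | Complete the square |

Appendix A contains the whole argument. It uses no lemma from [9] and no theorem on M-estimators, empirical processes or convergence of convex functions.

## 2 Related Works

**ML-assisted Inference.** Zrnic and Candès [14] prove the unstratified theorem by adapting [13, Chapter 5]. Fisch et al. [4] treat stratified prediction-powered inference with known stratum weights. More recently, Kluger and Bates [7] handle nonsmooth convex losses under multiwave sampling by symmetrization and chaining. The shorter classical argument [13, Section 5.6] requires smoothness that excludes quantiles. The route through [13, Theorem 5.23] is the simplest earlier proof we know under the present hypotheses.

**Convex M-estimation.** The closest elementary method is that of Pollard [11] and Hjort and Pollard [6]; see Brunel [1] for a recent development. It upgrades pointwise convergence of convex functions to locally uniform convergence, and then uses convexity of the risk to localize the minimizer. The first step applies to each convex part of our risk, but gives an expansion only on balls of radius $O(n^{-1/2})$. The second step is unavailable for a difference of convex functions. Our weighted integral replaces both.

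**Borrowed Ideas.** Bounding a convex function by its local averages is classical. So is upgrading an averaged second-order expansion to a uniform one, as in the proof of Aleksandrov's theorem in [3, Chapter 6]. Lemma 5.4 is a quantitative version of that idea. Controlling a random function through one weighted integral is in the spirit of Garsia, Rodemich and Rumsey [5]. Remainders of the type in Lemma 5.5, and the completion of the square that exploits them, appear in Pollard [10] and Sherman [12]. The variance decomposition behind Theorem 5.6 is standard in survey sampling [2]. Our contribution is the short derivation of Lemma 5.5 and its application to a signed risk.

## 3 Preliminaries

**Problem Setup.** Let $(X,Y)$ be a feature–label pair and $f$ a fixed predictor. As in [9, Section 3], the loss $\ell_\theta(x,y)$ is convex in $\theta\in\mathbb R^d$. Write
$$\ell_\theta=\ell_\theta(X,Y),\qquad \ell^f_\theta=\ell_\theta(X,f(X)),\qquad L(\theta)=\mathbb E\ell_\theta,\qquad L^f(\theta)=\mathbb E\ell^f_\theta .$$
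The target $\theta^*$ minimizes $L$. An observation is $Z=(X,Y,U)$, where $U$ is an independent uniform variable on $[0,1]$ used to decide whether $Y$ is revealed.

**Stratification.** The strata $\mathcal A_1,\dots,\mathcal A_K$ partition the feature space and have masses $w_k=\mathbb P(X\in\mathcal A_k)>0$. Of the $n$ observations, $n_k$ lie in stratum $k$. We allow an i.i.d. pool, and also independent i.i.d. samples from the strata with fixed sizes satisfying $n_k/n\to w_k$.

Let $\mathcal S$ record the stratum memberships of the entire sequence of observations. In both designs, $n_k/n\to w_k$ almost surely. Given $\mathcal S$, the observations are independent and each has the conditional law of its stratum. Define the stratified average
$$\mathbb P_n g=\sum_{k=1}^K\frac{w_k}{n_k}\sum_{i:X_i\in\mathcal A_k}g(Z_i),$$
with empty strata contributing zero.

**Notation.** Norms are Euclidean for vectors and operator norms for matrices. The closed ball of radius $r$ about the origin is $B_r$. Lebesgue measure is normalized so that $B_r$ has volume $r^d$. The expression $o_P(R_n)$ means $R_n$ times a term tending to zero in probability.

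## 4 The Algorithm

### 4.1 Scouting and Attacking Stages

AdaStrat-ASI uses the unlabeled data to divide its budget and choose scale parameters $\hat\eta=(\hat\eta_1,\dots,\hat\eta_K)$. Given an uncertainty score $u$, a vector $\eta$ defines the labeling probability $\pi_\eta(x)=\eta_ku(x)$ on $\mathcal A_k$. We realize the labeling decisions for all $\eta$ together through the standard coupling (see, e.g., [8])
$$\xi^\eta=\mathbf 1\{U\le\pi_\eta(X)\}.$$
Our validity proof does not use the form of $\pi_\eta$. It applies to any family of rules with values in $(0,1]$.

### 4.2 Final Estimation

Let $\hat\theta^\eta$ be a minimizer, selected by a fixed measurable rule, of
$$L_n^\eta(\theta)=\mathbb P_n\Big[\ell^f_\theta+\frac{\xi^\eta}{\pi_\eta(X)}\big(\ell_\theta-\ell^f_\theta\big)\Big].\tag{1}$$
The algorithm returns $\hat\theta^{\hat\eta}$. This is the estimator defined in the proof of the main theorem in [9, Appendix C]. It agrees with Eq. (3) of [9] under the identification $w_k=n_k/n$ made there. Section 6 treats that equation without the identification.

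## 5 Theoretical Analysis

Write $\eta^*$ for the deterministic limit of $\hat\eta$, and put $\pi=\pi_{\eta^*}$. The first assumption is Assumption 5.1 of [9].

**Assumption 5.1 (Smoothness).**

1. For every $(x,y)$, the map $\theta\mapsto\ell_\theta(x,y)$ is differentiable at $\theta^*$.
2. On a fixed neighborhood of $\theta^*$, the maps $\theta\mapsto\ell_\theta$ and $\theta\mapsto\ell^f_\theta$ have square-integrable Lipschitz constants $C(X,Y)$ and $C(X)$.
3. Both $L$ and $L^f$ are twice differentiable at $\theta^*$, and $H=\nabla^2L(\theta^*)$ is positive definite.

**Assumption 5.2 (Overlap).** $\mathbb E\big[(C(X,Y)^2+C(X)^2)/\pi(X)\big]<\infty$.

The second assumption is weaker than requiring $\pi$ to be bounded away from zero, which [9, Appendix D] lists as a requirement of its proof. Set
$$a=\frac{\xi^{\eta^*}}{\pi(X)},\qquad \Delta=\nabla\ell_{\theta^*}-\nabla\ell^f_{\theta^*},\qquad \psi=\nabla\ell^f_{\theta^*}+a\Delta .$$

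**Theorem 5.3 (Validity; [9, Theorem 5.3]).** *Let Assumptions 5.1 and 5.2 hold. Suppose that $\mathbb P(\hat\eta_k\ne\eta_k^*)\to0$ for each $k$ and that $\hat\theta^{\eta^*}\xrightarrow{p}\theta^*$. Then*
$$\sqrt n\,(\hat\theta^{\hat\eta}-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \Sigma=H^{-1}\Big[\sum_{k=1}^Kw_k\operatorname{Var}(\psi\mid\mathcal A_k)\Big]H^{-1}.$$
*If $\hat\Sigma\xrightarrow{p}\Sigma$, then for each nondegenerate coordinate ($\Sigma_{jj}>0$), the interval $\hat\theta^{\hat\eta}_j\pm z_{1-\alpha/2}(\hat\Sigma_{jj}/n)^{1/2}$ covers $\theta_j^*$ with probability tending to $1-\alpha$.*

The proof uses two lemmas. The first is deterministic and trades a point value for an integral.

**Lemma 5.4 (Averaging).** *Let $F:B_{3\rho}\to\mathbb R$ be convex, and let $Q(s)=\frac12s^\top Js$ with $J$ symmetric. For $t\in B_\rho$ and $0<\varepsilon\le1$,*
$$|F(t)-Q(t)|\le\|J\|\varepsilon^2\rho^2+\frac{3}{(\varepsilon\rho)^d}\int_{B_{3\rho}}|F-Q| .$$

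The second is the expansion itself.

**Lemma 5.5 (Expansion).** *Let $t\mapsto\phi_t(Z)$ be convex and $M(Z)$-Lipschitz on a ball $B_\delta$, with $\mathbb EM^2<\infty$, and differentiable at $0$ with gradient $\dot\phi(Z)$. Suppose that $t\mapsto\mathbb E\phi_t$ is twice differentiable at $0$ with Hessian $J$. Then, for any random sequence $t_n\xrightarrow{p}0$,*
$$\mathbb P_n(\phi_{t_n}-\phi_0)=t_n^\top\mathbb P_n\dot\phi+\tfrac12t_n^\top Jt_n+o_P\big(\|t_n\|^2+n^{-1}\big).$$

No rate is required of $t_n$, so the lemma applies directly to a consistent estimator. Its conclusion is also linear in $\phi$, so it passes to the signed sum (1).

**Comparison with ASI.** Following [9], define
$$s_k(x)=\frac{u(x)}{\mathbb E[u(X)\mid\mathcal A_k]},\qquad \gamma_k=w_k^2\,\mathbb E\Big[\frac{\|H^{-1}\Delta\|^2}{s_k(X)}\,\Big|\,\mathcal A_k\Big].$$
Also put $\mu_k=\mathbb E[\nabla\ell_{\theta^*}\mid\mathcal A_k]$. As in the calculations of [9], the budget of stratum $k$ is the amount spent by the limiting rule, $b_k=nw_k\mathbb E[\pi(X)\mid\mathcal A_k]$. Thus
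$$\pi=\frac{b_k}{nw_k}\,s_k\quad\text{on }\mathcal A_k.\tag{2}$$
ASI uses one common value of $\eta_k$ and the ordinary average over an i.i.d. pool. Its rule satisfies (2) with its expected label counts $b_k^{\rm ASI}$. Its covariance $\Sigma_{\rm ASI}$ is given by Theorem 5.3 with a single stratum.

**Theorem 5.6 (Efficiency; cf. [9, Theorem 5.6]).** *If both procedures satisfy the hypotheses of Theorem 5.3, then*
$$\operatorname{Tr}\Sigma_{\rm ASI}-\operatorname{Tr}\Sigma=\sum_kw_k\|H^{-1}\mu_k\|^2+n\sum_k\gamma_k\Big(\frac1{b_k^{\rm ASI}}-\frac1{b_k}\Big).$$
*In particular, $\operatorname{Tr}\Sigma_{\rm ASI}>\operatorname{Tr}\Sigma$ whenever $\sum_k\gamma_k/b_k^{\rm ASI}>\sum_k\gamma_k/b_k$.*

## 6 Examples

These examples explain the two conditions that we took from the appendices of [9]. They are not used in the proofs. In both, the pool is i.i.d., $X$ is uniform on $[-1,1]\setminus\{0\}$, and $Y=X$.

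**Population Weights.** Suppose that $w_k$ in (1) is replaced by the random fraction $n_k/n$. Then $\mathbb P_n$ is the ordinary average. Theorem 5.3, applied with one stratum and the same rule $\pi$, still gives asymptotic normality, but with covariance
$$H^{-1}\operatorname{Var}(\psi)H^{-1}=\Sigma+H^{-1}\Big[\sum_kw_k\mu_k\mu_k^\top\Big]H^{-1}.$$
For instance, take squared loss, $f(x)=x$, and strata given by the sign of $x$. Then $\Sigma=1/12$, whereas this version of the estimator is the sample mean, with limiting variance $1/3$. The covariance stated in [9] therefore requires the weights in (1).

**Overlap.** Take $K=1$, $\ell_\theta(x,y)=|y-\theta|$, $f(x)=\operatorname{sign}x$, and the fixed rule $\pi(x)=x^2$. Near $\theta^*=0$ we have $L(\theta)=(1+\theta^2)/2$ and $L^f(\theta)=1$. Hence Assumption 5.1 holds, $\Delta=0$, and $\Sigma=1$. The risk is
$$\frac1n\sum_ia_i|X_i-\theta|+c_+|1-\theta|+c_-|1+\theta|,\qquad c_\pm=\frac1n\sum_{i:\,\pm X_i>0}(1-a_i).$$
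By the law of large numbers, $c_\pm\to0$, and the slope of the first term at $\pm\varepsilon$ tends to $\pm\varepsilon$ for each $\varepsilon\in(0,1)$. That slope is monotone, so the minimizers are consistent.

The smallest minimizer is a kink of the risk, so it is a labeled point or $\pm1$. However, the expected number of labeled points with $|X_i|\le n^{-2/5}$ is $n^{-1/5}/3\to0$. For this minimizer, $\sqrt n|\hat\theta|\to\infty$ in probability. Some overlap condition is thus needed even when $\Sigma$ is finite.

## 7 Conclusion

**Limitations and Discussion.** Our proof uses convexity of the loss and twice differentiability of $L^f$. Both are assumed in [9], although the empirical-process method can do without them. As in [9], consistency is a hypothesis and the dimension is fixed.

Within this setting, the validity of AdaStrat-ASI requires only a variance bound and a central limit theorem for averages of fixed functions. Convexity of the three parts of the risk supplies all the uniformity that is needed. The case $K=1$ gives the same simplification for the batch theorem of ASI.

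# Appendix

## A Proofs

We first record two facts about stratified averages of a fixed square-integrable function $g$. Almost surely, $n_k\ge nw_k/2$ for all $k$ once $n$ is large. For such $n$ and every scalar $g$,
$$\mathbb E\big[(\mathbb P_ng-\mathbb Eg)^2\mid\mathcal S\big]=\sum_k\frac{w_k^2}{n_k}\operatorname{Var}(g\mid\mathcal A_k)\le\frac2n\,\mathbb Eg^2.\tag{3}$$
For vector-valued $g$, the ordinary central limit theorem in each of the $K$ conditionally independent strata gives
$$\sqrt n\,(\mathbb P_ng-\mathbb Eg)\xrightarrow{d}\mathcal N\Big(0,\sum_kw_k\operatorname{Var}(g\mid\mathcal A_k)\Big).\tag{4}$$
This holds given $\mathcal S$, and hence unconditionally by bounded convergence.

**Proof of Lemma 5.4.** For $v\in B_{\varepsilon\rho}$, midpoint convexity gives
$$2F(t+v)-F(t+2v)\le F(t)\le\tfrac12\big(F(t+v)+F(t-v)\big).$$
With $Q$ in place of $F$, the outer expressions equal $Q(t)-2Q(v)$ and $Q(t)+Q(v)$. Therefore $D=F-Q$ satisfies
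$$2D(t+v)-D(t+2v)-2Q(v)\le D(t)\le\tfrac12\big(D(t+v)+D(t-v)\big)+Q(v).$$
Average over $v\in B_{\varepsilon\rho}$. Each of $|D(t\pm v)|$ and $|D(t+2v)|$ has average at most $(\varepsilon\rho)^{-d}\int_{B_{3\rho}}|D|$, and $2|Q(v)|\le\|J\|\varepsilon^2\rho^2$. ∎

**Proof of Lemma 5.5.** Put $r_s=\phi_s-\phi_0-s^\top\dot\phi$ and $Q(s)=\frac12s^\top Js$. Then $|r_s|\le2M\|s\|$ on $B_\delta$, and $r_s/\|s\|\to0$ pointwise as $s\to0$. By dominated convergence,
$$\omega(s):=(\mathbb Er_s^2)^{1/2}/\|s\|$$
is bounded and tends to $0$ as $s\to0$. In particular, $s\mapsto\mathbb Er_s$ has zero gradient at $0$, so Taylor's formula gives
$$\mathbb Er_s=Q(s)+o(\|s\|^2).\tag{5}$$

Consider the integral
$$I_n=\int_{B_\delta}\frac{|\mathbb P_nr_s-\mathbb Er_s|}{(\|s\|+n^{-1/2})^{d+2}}\,ds .$$
For large $n$, (3) bounds the conditional mean of the numerator by $\sqrt{2/n}\,\|s\|\,\omega(s)$. Tonelli's theorem and the substitution $s=h/\sqrt n$ give
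$$\mathbb E[I_n\mid\mathcal S]\le\sqrt2\int_{B_{\delta\sqrt n}}\frac{\|h\|\,\omega(h/\sqrt n)}{(1+\|h\|)^{d+2}}\,dh .$$
The right side tends to $0$ by dominated convergence, because $(1+\|h\|)^{-d-1}$ is integrable on $\mathbb R^d$. By Markov's inequality, $I_n\xrightarrow{p}0$ given $\mathcal S$, and hence unconditionally.

Now let $\rho=\|t_n\|+n^{-1/2}$, which tends to $0$ in probability. We may work on the event $3\rho\le\delta$. Since $\|s\|+n^{-1/2}\le4\rho$ on $B_{3\rho}$, the triangle inequality and (5) give
$$T_n:=\frac1{\rho^{d+2}}\int_{B_{3\rho}}|\mathbb P_nr_s-Q(s)|\,ds\le4^{d+2}I_n+3^{d+2}\sup_{0<\|s\|\le3\rho}\frac{|\mathbb Er_s-Q(s)|}{\|s\|^2}\xrightarrow{p}0 .$$
For each sample, $s\mapsto\mathbb P_nr_s$ is convex, so Lemma 5.4 yields
$$\rho^{-2}\,|\mathbb P_nr_{t_n}-Q(t_n)|\le\|J\|\varepsilon^2+3\varepsilon^{-d}\,T_n .$$
As $\varepsilon\in(0,1]$ is arbitrary, the left side tends to $0$ in probability. The lemma follows from $\rho^2\le2(\|t_n\|^2+n^{-1})$. ∎

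**Proof of Theorem 5.3.** By a union bound, $\hat\theta^{\hat\eta}=\hat\theta^{\eta^*}$ with probability tending to one. It suffices to treat $\hat\theta=\hat\theta^{\eta^*}$, which minimizes $L_n=L_n^{\eta^*}$. Translate the parameter so that $\theta^*=0$.

We have $a\ge0$, $\mathbb E[a\mid X,Y]=1$ and $\mathbb E[a^2\mid X,Y]=1/\pi(X)$. Hence $\ell^f_\theta$, $a\ell_\theta$ and $a\ell^f_\theta$ are convex, with means $L^f$, $L$ and $L^f$. By Assumptions 5.1 and 5.2, each satisfies the hypotheses of Lemma 5.5. Add the first two expansions and subtract the third. The Hessians of $L^f$ cancel, and for every $t_n\xrightarrow{p}0$,
$$L_n(t_n)-L_n(0)=t_n^\top\mathbb P_n\psi+\tfrac12t_n^\top Ht_n+o_P\big(\|t_n\|^2+n^{-1}\big).\tag{6}$$

The quadratic in (6) is minimized at $\tilde\theta=-H^{-1}\mathbb P_n\psi$. Dominated convergence gives $\mathbb E\psi=\mathbb E\nabla\ell_0=\nabla L(0)=0$. Thus (4) shows that $\sqrt n\,\tilde\theta\xrightarrow{d}\mathcal N(0,\Sigma)$.

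Put $e=\hat\theta-\tilde\theta$, and apply (6) at $\hat\theta$ and at $\tilde\theta$. Since $\|\tilde\theta\|^2=O_P(n^{-1})$ and $\|\hat\theta\|^2\le2\|e\|^2+2\|\tilde\theta\|^2$, completing the square gives
$$0\ge L_n(\hat\theta)-L_n(\tilde\theta)=\tfrac12e^\top He+o_P\big(\|e\|^2+n^{-1}\big).$$
Consequently $\big(\tfrac12\lambda_{\min}(H)-o_P(1)\big)\,n\|e\|^2\le o_P(1)$, so $\sqrt n\,e\xrightarrow{p}0$. Slutsky's lemma now gives both the limit law and the coverage statement. ∎

**Proof of Theorem 5.6.** Write $\psi=\nabla\ell_{\theta^*}+(a-1)\Delta$. Given $(X,Y)$, the factor $a-1$ has mean $0$ and variance $1/\pi(X)-1$. Hence $\mathbb E[\psi\mid\mathcal A_k]=\mu_k$, and (2) gives
$$\mathbb E\|H^{-1}\psi\|^2=c+\mathbb E\,\frac{\|H^{-1}\Delta\|^2}{\pi(X)}=c+n\sum_k\frac{\gamma_k}{b_k},$$
where $c=\mathbb E\|H^{-1}\nabla\ell_{\theta^*}\|^2-\mathbb E\|H^{-1}\Delta\|^2$ does not depend on the rule. For the ASI rule this second moment equals $\operatorname{Tr}\Sigma_{\rm ASI}$, because $\mathbb E\psi=0$. For AdaStrat-ASI, centering within each stratum gives
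$$\operatorname{Tr}\Sigma=\mathbb E\|H^{-1}\psi\|^2-\sum_kw_k\|H^{-1}\mu_k\|^2 .$$
Subtracting the two expressions proves the identity. ∎
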